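# A short proof of the Type I and II regret bounds for Bayesian online model revision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Objective:** Feng, Gossmann, Sahiner and Pirracchio proved Type I and II regret bounds for revising a risk model by Bayesian logistic regression (BLR) and by its Markov variant (MarBLR). We give a shorter proof of these guarantees.

**Materials and Methods:** The cumulative loss of either procedure is the negative logarithm of a marginal likelihood. We bound this integral from below, one block of variables at a time.

**Results:** All three regret theorems follow from one elementary lemma, with their original constants and no additional assumptions. The Type I bound comes out in a sharper form.

**Discussion:** The proof uses no variational inequality, auxiliary distribution, Kullback–Leibler (KL) divergence or tuning of variances. Mixed second derivatives between blocks never enter.

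**Conclusions:** The guarantees for a shifting parameter follow by repeating the Gaussian integral that gives the guarantee for a fixed one.

## BACKGROUND

A deployed risk model can be revised as patient outcomes arrive, but revision can also make it worse. Feng et al. [1] therefore ask for two guarantees, valid for arbitrary data. Type I regret measures the reviser against the original locked model, and Type II regret measures it against the best piecewise constant revision in hindsight. Their main theoretical result consists of three bounds: Type I for MarBLR (which includes BLR), Type II for BLR, and Type II for MarBLR. These are Theorems 5, 7 and 10 in the appendix of [1].

Their proof extends the variational method of Kakade and Ng [2]. One places an auxiliary Gaussian around the comparator, computes its KL divergence from the prior, bounds its expected loss, and optimizes its variance. This method also underlies regret bounds for Gaussian processes [3] and later work on logistic prediction [4,5].

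For a fixed parameter, one can instead estimate the marginal likelihood directly, in the spirit of Laplace's method [6]. Wu et al. [7] do so by Taylor expansion under a uniform prior, and Clerico et al. [8] expand the integral around the penalized estimator. For changing parameters, Jacobsen and coauthors [9,10] treat a comparator path as a single point in a larger space, while Zhang et al. [11] analyze a different algorithm based on fixed-share updates. We know of no earlier proof of the MarBLR bounds other than that in [1].

## OBJECTIVE

We prove all three theorems of [1] by direct integration. The only tools are Taylor's theorem, the Gaussian integral, iterated integration and the concavity of the logarithm.

## MATERIALS AND METHODS

**The Online Revision Framework**

We use the setting of [1]. At time $t=1,\dots,T$, the reviser sees features $z_{t,1},\dots,z_{t,n}\in\mathbb R^d$, which may include scores from any underlying prediction model. It assigns a joint distribution to the $n$ outcomes and is charged the negative log probability of the observed values $y_{t,1},\dots,y_{t,n}$. The losses of a parameter $\theta\in\mathbb R^d$ and of a path $\boldsymbol\theta=(\theta_1,\dots,\theta_T)$ are

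$$
\ell_t(\theta)=-\sum_{i=1}^n\log p(y_{t,i}\mid z_{t,i}^\top\theta),
\qquad
L(\boldsymbol\theta)=\sum_{t=1}^T\ell_t(\theta_t).
$$

The locked model has loss $L_{\rm locked}=\sum_t\ell_t(\theta_{\rm init})$.

Update times $\boldsymbol\tau=(\tau_1,\dots,\tau_{|\boldsymbol\tau|})$, with $1=\tau_1<\dots<\tau_{|\boldsymbol\tau|}\le T$, cut the horizon into segments $\{\tau_j,\dots,\tau_{j+1}-1\}$, where $\tau_{|\boldsymbol\tau|+1}=T+1$. The oracle path $\tilde{\boldsymbol\theta}$ is constant on each segment and minimizes the loss there. As in [1], statements involving the oracle presume that it exists. Its loss is $L_{{\rm Dyn},\boldsymbol\tau}$.

Type I and Type II regret are the positive parts of the reviser's excess loss over $L_{\rm locked}$ and $L_{{\rm Dyn},\boldsymbol\tau}$, respectively, divided by $nT$. We bound the excess losses themselves.

**BLR and MarBLR**

Fix a positive definite matrix $\Sigma$ (written $\Sigma_{\rm init}$ in [1]), a probability $\alpha\in[0,1]$ and a scale $\delta\ge0$. Let $g_1,\dots,g_T\sim N(0,I_d)$ and $W_2,\dots,W_T\sim{\rm Bernoulli}(\alpha)$ be independent. The MarBLR prior is the law of the path

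$$
\theta_t=\theta_{\rm init}+\Sigma^{1/2}\sum_{r=1}^t\sigma_rg_r,
\qquad \sigma_1=1,\quad \sigma_r=\delta W_r\ \ (r\ge2).
\tag{1}
$$

Its shift times consist of $1$ and the times $t$ with $W_t=1$. They equal $\boldsymbol\tau$ with probability $p_0(\boldsymbol\tau)=\alpha^{|\boldsymbol\tau|-1}(1-\alpha)^{T-|\boldsymbol\tau|}$. BLR is the case $\alpha=\delta=0$. Each procedure predicts with its exact posterior predictive distribution, and the cumulative losses are denoted $L_{\rm MarBLR}$ and $L_{\rm BLR}$.

## RESULTS

**Theoretical Results**

Lemma 1 in the Appendix gives a rule for bounding $\int e^{-\Phi}$ from below. A block of $d$ variables may be fixed at any value instead of being integrated. On the logarithmic scale this costs $\frac d2\log m$, where $m$ is the mean eigenvalue of an upper bound on the Hessian of $\Phi$ in that block. The cost does not depend on the values of the other blocks, so the step can be repeated and the costs add.

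Each theorem is one application of this rule (Table 1). Full statements and proofs are in the Appendix.

*Table 1. The three applications of Lemma 1. The constant $a$ is defined in Section A.1, and $\Delta_k$ is the length of segment $k$.*

| Bound | Blocks | Fixed at | Value of $m$ |
|---|---|---|---|
| Type I, MarBLR and BLR | Increments $g_t$ | Zero | $1+\sigma_t^2a(T+1-t)$ |
| Type II, BLR | The single parameter | The best constant | $1+aT$ |
| Type II, MarBLR | Values on the segments | Oracle values | $1+\delta^{-2}+a\Delta_1$, then $2\delta^{-2}+a\Delta_k$ |

The table also explains the constants in [1]. An increment affects every later loss, and the number of affected losses averages $T/2$ over $t=2,\dots,T$. A segment value affects only its own losses, but the prior ties it to as many as two neighbors, which gives $2\delta^{-2}$.

## DISCUSSION

The proof in [1] uses seven lemmas, including a variational inequality and KL formulas for two families of Gaussian paths. Each theorem then requires an optimization over variances. Lemma 1 replaces these steps. We keep two ideas from [1]. Our two coordinate systems correspond to its two auxiliary families, which have independent increments and independent segment values. The comparison (4) with the oracle is also taken from there.

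Another possible route is to condition on the shift times and invoke the Gaussian process bound of [3]. Besides the proof of that bound, one would need to identify a kernel norm and estimate a determinant coupling all the observations. Integrating block by block avoids these tasks, and the only determinant left is the $d\times d$ one in Lemma 1.

We claim no novelty for that lemma as an inequality. Its one-block case is the familiar one-sided Laplace estimate. For positive definite quadratic $\Phi$ it follows from Fischer's determinant inequality [12], and in general it can also be obtained from a mean-field variational bound. Our contribution is the observation that iterating the one-block estimate gives all the bounds of [1] exactly.

Like the original theorems, our results concern exact inference under the prior (1). They do not cover the approximate filter used in the experiments of [1].

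## CONCLUSION

The Type I and II regret bounds for BLR and MarBLR follow from one Gaussian integral, applied in turn to the increments or to the values of the parameter path.

## APPENDIX: TYPE I AND II REGRET BOUNDS

### A.1 Notation and assumptions

Fix any realized data sequence. All expectations are over the prior, so it does not matter how the data were chosen.

As in [1], assume that $\log p(y\mid w)$ is twice differentiable in $w$, with $|\partial_w^2\log p(y\mid w)|\le c$. For logistic regression one may take $c=1/4$. Call a set of times $J$ *$R$-bounded* if

$$
\sum_{t\in J}\sum_{i=1}^n z_{t,i}z_{t,i}^\top\preceq n|J|R^2I .
$$

Disjoint unions of $R$-bounded sets are $R$-bounded. Put

$$
\kappa=cnR^2,\qquad
a=\frac{\kappa\operatorname{Tr}\Sigma}{d},\qquad
\|x\|_*^2=x^\top\Sigma^{-1}x,\qquad
f_t(v)=\ell_t(\theta_{\rm init}+\Sigma^{1/2}v).
$$

The chain rule gives $\nabla^2\ell_t\preceq c\sum_i z_{t,i}z_{t,i}^\top$ everywhere. Hence, for $R$-bounded $J$ and arbitrary points $\theta_t$ and $v_t$,

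$$
\sum_{t\in J}\nabla^2\ell_t(\theta_t)\preceq\kappa|J|\,I,
\qquad
\sum_{t\in J}\nabla^2f_t(v_t)\preceq\kappa|J|\,\Sigma .
\tag{2}
$$

### A.2 Useful results

We first recall the standard telescoping identity [13]. Let $Z_t=\mathrm E\exp(-\sum_{r\le t}\ell_r(\theta_r))$, so that $Z_0=1$. By Bayes' rule, the predictive probability of the outcomes observed at time $t$ is $Z_t/Z_{t-1}$. Therefore

$$
e^{-L_{\rm MarBLR}}=Z_T=\mathrm E\,e^{-L(\boldsymbol\theta)},
\tag{3}
$$

and likewise for BLR.

Next, suppose that the segments of $\boldsymbol\tau$ are $R$-bounded and that a path $\boldsymbol\theta'$ is constant on each of them. The gradient of each segment's loss vanishes at the oracle value, so Taylor's theorem and (2) give

$$
L(\boldsymbol\theta')\le L_{{\rm Dyn},\boldsymbol\tau}+\frac\kappa2\sum_{t=1}^T\|\theta'_t-\tilde\theta_t\|^2 .
\tag{4}
$$

**Lemma 1 (Fixing one block at a time).** *Let $\Phi:(\mathbb R^d)^s\to\mathbb R$ be twice differentiable. Suppose that, for each $j$, its Hessian in the $j$th block satisfies $\nabla^2_{v_j}\Phi\preceq M_j$ everywhere, where $M_j$ is a fixed positive definite matrix. Let $m_j=\operatorname{Tr}(M_j)/d$. Then for every $u\in(\mathbb R^d)^s$,*

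$$
(2\pi)^{-sd/2}\int e^{-\Phi(v)}\,dv\ \ge\ e^{-\Phi(u)}\prod_{j=1}^s m_j^{-d/2}.
$$

*Proof.* Let $s=1$ and $b=\nabla\Phi(u)$. By Taylor's theorem, $\Phi(u+h)\le\Phi(u)+b^\top h+\frac12h^\top M_1h$. Integrating over $h$ gives

$$
(2\pi)^{-d/2}\int e^{-\Phi}
\ \ge\ e^{-\Phi(u)}\,\frac{e^{b^\top M_1^{-1}b/2}}{\sqrt{\det M_1}}
\ \ge\ e^{-\Phi(u)}m_1^{-d/2},
$$

since $\det M_1\le m_1^d$ by the arithmetic–geometric mean inequality.

For general $s$, integrate first over $v_1$ with the other blocks held fixed. The case just proved replaces $v_1$ by $u_1$ at the price of a factor $m_1^{-d/2}$. The remaining function $\Phi(u_1,v_2,\dots,v_s)$ satisfies the same Hessian bounds in its blocks, so we may repeat the step with $v_2,\dots,v_s$. ∎

### A.3 Type I regret results for MarBLR

**Theorem 2 (Type I regret for MarBLR).** *Suppose that $\{t,\dots,T\}$ is $R$-bounded for every $t$ with $\Pr(\sigma_t\ne0)>0$. Then*

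$$
\begin{aligned}
L_{\rm MarBLR}-L_{\rm locked}
&\le\frac d2\log(1+aT)-\sum_{k=1}^{T-1}\log\Big(1-\alpha+\alpha(1+\delta^2ak)^{-d/2}\Big)\\
&\le\frac d2\log(1+aT)+\frac{d\alpha(T-1)}2\log\Big(1+\frac{\delta^2aT}2\Big).
\end{aligned}
$$

*Proof.* Condition on $W=(W_2,\dots,W_T)$. By (1), we have $\mathrm E[e^{-L(\boldsymbol\theta)}\mid W]=(2\pi)^{-Td/2}\int e^{-\Phi(g)}dg$, where

$$
\Phi(g)=\frac12\sum_{t=1}^T\|g_t\|^2+\sum_{t=1}^Tf_t\Big(\sum_{r\le t}\sigma_rg_r\Big),
\qquad \Phi(0)=L_{\rm locked}.
$$

The increment $g_t$ enters only the losses at times $t,\dots,T$. By (2), Lemma 1 applies with $M_t=I+\sigma_t^2\kappa(T+1-t)\Sigma$. Take $u=0$, average over the independent $W_t$, and use (3):

$$
\begin{aligned}
e^{L_{\rm locked}-L_{\rm MarBLR}}
&\ge\mathrm E\prod_{t=1}^T\big(1+\sigma_t^2a(T+1-t)\big)^{-d/2}\\
&=(1+aT)^{-d/2}\prod_{k=1}^{T-1}\Big(1-\alpha+\alpha(1+\delta^2ak)^{-d/2}\Big).
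\end{aligned}
$$

This is the first inequality. For the second, use the concavity of the logarithm twice. It gives $\log(1-\alpha+\alpha x)\ge\alpha\log x$ for $x>0$. Since $1,\dots,T-1$ have mean $T/2$, it also gives $\sum_{k=1}^{T-1}\log(1+\delta^2ak)\le(T-1)\log(1+\delta^2aT/2)$. ∎

The second bound is Theorem 5 of [1]. That theorem inherits its condition on $R$ from Lemma 4 of [1], applied to every $\boldsymbol\tau$ of positive prior probability. This condition implies ours: if a shift at $t$ is possible, then $\{t,\dots,T\}$ is a union of segments of such a $\boldsymbol\tau$.

The first bound shows in addition that, for $\alpha<1$, the term due to shifts is at most $(T-1)\log\frac1{1-\alpha}$, however large $d$ and $\delta$ are.

### A.4 Type II $\boldsymbol\tau$-regret results for BLR

**Theorem 3 (Type II regret for BLR).** *Suppose that the segments of $\boldsymbol\tau$ are $R$-bounded. For every $\theta^\circ\in\mathbb R^d$,*

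$$
L_{\rm BLR}-L_{{\rm Dyn},\boldsymbol\tau}
\le\frac12\|\theta^\circ-\theta_{\rm init}\|_*^2+\frac d2\log(1+aT)+\frac\kappa2\sum_{t=1}^T\|\theta^\circ-\tilde\theta_t\|^2 .
$$

*Proof.* By (3), $e^{-L_{\rm BLR}}=(2\pi)^{-d/2}\int e^{-\Phi}$ with $\Phi(v)=\frac12\|v\|^2+\sum_tf_t(v)$. The whole horizon is $R$-bounded, so Lemma 1 applies with $M_1=I+\kappa T\Sigma$. At $u=\Sigma^{-1/2}(\theta^\circ-\theta_{\rm init})$ it gives

$$
L_{\rm BLR}\le\frac12\|\theta^\circ-\theta_{\rm init}\|_*^2+\sum_{t=1}^T\ell_t(\theta^\circ)+\frac d2\log(1+aT).
$$

Now apply (4) to the constant path $\theta^\circ$. ∎

Taking $\theta^\circ$ to be the best constant parameter in hindsight gives Theorem 7 of [1].

### A.5 Type II $\boldsymbol\tau$-regret results for MarBLR

**Theorem 4 (Type II regret for MarBLR).** *Suppose that $\delta>0$ and that the segments of $\boldsymbol\tau$ are $R$-bounded. Let $\boldsymbol\tau'=(\tau'_1,\dots,\tau'_s)$ be any subsequence of $\boldsymbol\tau$ with $\tau'_1=1$, and let its segments $J_1,\dots,J_s$ have lengths $\Delta_1,\dots,\Delta_s$. Put $\theta'_t=\tilde\theta_{\tau'_k}$ for $t\in J_k$. Then, with the convention $-\log0=\infty$,*

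$$
\begin{aligned}
L_{\rm MarBLR}-L_{{\rm Dyn},\boldsymbol\tau}\le{}&
\frac12\|\tilde\theta_1-\theta_{\rm init}\|_*^2+\frac d2\log\Big(1+\frac1{\delta^2}+a\Delta_1\Big)\\
&+\frac12\sum_{k=2}^s\left[\frac1{\delta^2}\|\tilde\theta_{\tau'_k}-\tilde\theta_{\tau'_{k-1}}\|_*^2+d\log\Big(\frac2{\delta^2}+a\Delta_k\Big)\right]\\
&-\log p_0(\boldsymbol\tau')+(s-1)d\log\delta+\frac\kappa2\sum_{t=1}^T\|\theta'_t-\tilde\theta_t\|^2 .
\end{aligned}
$$

*Proof.* In (3), keep only the event that the shift times are $\boldsymbol\tau'$. Given this event, the path equals $\theta_{\rm init}+\Sigma^{1/2}v_k$ on $J_k$, where $v_1\sim N(0,I)$ and the differences $v_k-v_{k-1}\sim N(0,\delta^2I)$ are independent. Writing out the density of $(v_1,\dots,v_s)$ gives

$$
e^{-L_{\rm MarBLR}}\ge p_0(\boldsymbol\tau')\,\delta^{-(s-1)d}\,(2\pi)^{-sd/2}\int e^{-\Phi(v)}dv,
$$

where

$$
\Phi(v)=\frac12\|v_1\|^2+\frac1{2\delta^2}\sum_{k=2}^s\|v_k-v_{k-1}\|^2+\sum_{k=1}^s\sum_{t\in J_k}f_t(v_k).
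$$

The block $v_1$ occurs in at most one difference, and every other block in at most two. Each $J_k$ is a union of segments of $\boldsymbol\tau$ and hence is $R$-bounded. By (2), Lemma 1 applies with

$$
M_1=(1+\delta^{-2})I+\kappa\Delta_1\Sigma,
\qquad
M_k=2\delta^{-2}I+\kappa\Delta_k\Sigma\quad(k\ge2).
$$

Thus $m_1=1+\delta^{-2}+a\Delta_1$, $m_k=2\delta^{-2}+a\Delta_k$ for $k\ge2$, and

$$
L_{\rm MarBLR}\le\Phi(u)+\frac d2\sum_{k=1}^s\log m_k-\log p_0(\boldsymbol\tau')+(s-1)d\log\delta
$$

for every $u$. Choose $u_k=\Sigma^{-1/2}(\tilde\theta_{\tau'_k}-\theta_{\rm init})$, so that

$$
\Phi(u)=\frac12\|\tilde\theta_1-\theta_{\rm init}\|_*^2+\frac1{2\delta^2}\sum_{k=2}^s\|\tilde\theta_{\tau'_k}-\tilde\theta_{\tau'_{k-1}}\|_*^2+L(\boldsymbol\theta').
$$

Bounding $L(\boldsymbol\theta')$ by (4) finishes the proof. ∎

Grouping the last sum in the statement by the segments of $\boldsymbol\tau$ gives Theorem 10 of [1]. There, the segment length inside the sum of logarithms is printed with index $j$ although the sum runs over $t$. We read it as the running index, as the proof in [1] does.
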